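\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\powPlus}{\mathrm{Pow}^{+}(U)}
\newcommand{\cPlus}{c^{+}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\coNP}{\ensuremath{\mathrm{coNP}}}
\newcommand{\NEXP}{\ensuremath{\mathrm{NEXPTIME}}}
\newcommand{\BSTC}{\ensuremath{\mathsf{BSTC}}}
\newcommand{\As}{\mathrm{As}}
\newcommand{\first}{\mathrm{first}}

\title{\bf Extending finite choice data under both of Sen's\\ expansion axioms is NEXPTIME-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A choice over a finite set $U$ selects a nonempty subset from each member of a family of menus, and it is total if this family contains every nonempty subset of $U$. The lifting problem asks whether a partial choice extends to a total one that obeys prescribed axioms of consistency. Cantone, Giarlotta, Maugeri, and Watson characterized liftability for each of Sen's expansion axioms $(\beta)$ and $(\gamma)$ separately. We ask when the two axioms can be lifted together. We prove that this problem is \NEXP-complete, even if the only observations are the choices from pairs (ties allowed) and a single item chosen from $U$. Hence, unconditionally, it belongs to neither \NP\ nor \coNP. On the same data, either axiom alone is tested by an elementary graph condition. For arbitrary finite data, the problem lies in $\Sigma_2^p$ if $(\beta)$ is dropped, if the replacement axiom $(\rho)$ is added, or if the extension must be single-valued. Finally, satisfiability for Boolean set theory with a choice correspondence, known to be \NP-complete under $(\beta)$, is \NEXP-hard under $(\beta)$ and $(\gamma)$.
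\end{abstract}

\section{Introduction}

This paper concerns the cost of deciding whether observed choice behavior is consistent. A \emph{choice} over a finite ground set $U$ assigns to each observed menu $A\subseteq U$ a nonempty set $c(A)\subseteq A$ of selected items. It is \emph{total} when all nonempty menus have been observed, and \emph{partial} otherwise.

In the tradition started by Samuelson~\cite{Sam38}, consistency is expressed by axioms that relate the selections from different menus. Four of them play a role here:
\begin{itemize}
\item the contraction axiom $(\alpha)$ of Chernoff~\cite{Che54};
\item the two expansion axioms of Sen~\cite{Sen71}: by $(\gamma)$, an item selected from two menus is selected from their union, and by $(\beta)$, two items selected together are selected or rejected together in every larger menu;
\item the replacement axiom $(\rho)$, which for total choices amounts to Aizerman's condition.
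\end{itemize}
For total choices, $(\alpha)$ and $(\gamma)$ characterize the maximization of a binary relation, whereas $(\alpha)$ and $(\beta)$ characterize the maximization of a total preorder~\cite{Sen71}. Expansion axioms are also studied without $(\alpha)$, both in models of satisficing~\cite{Tys08} and in social choice, where contraction is the main source of impossibility theorems~\cite{BD22}.

A partial choice may violate no instance of an axiom and still be incompatible with it, because the unobserved menus cannot be filled in. This leads to the \emph{lifting problem} of Cantone, Giarlotta, Maugeri, and Watson~\cite{CGMW} (see also~\cite{CGW17}): which partial choices extend to total choices satisfying given axioms? They treat each of the four axioms above, as well as the two classical combinations with $(\alpha)$. Axiom $(\beta)$ stands out in their analysis, since every partial choice satisfying it can be lifted. Their solution for $(\gamma)$ is considerably more elaborate. A closely related question has been raised by de Clippel and Rozen~\cite{dCR21} for theories of bounded rationality, and many tests of revealed preference are known to be \NP-hard: see~\cite{dCR21,Dem11} and the survey~\cite{SCS19}.

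We address a question that, as far as we know, has not been considered: \emph{when can $(\beta)$ and $(\gamma)$ be lifted together?} As $(\beta)$ creates no obstruction of its own, one may expect a minor variant of the answer for $(\gamma)$. Instead, we prove that the joint lifting problem is \NEXP-complete (Theorem~\ref{thm:main}). This holds already when the data consist of all pairwise choices, with ties allowed, and one overall winner. On such data, $(\beta)$ alone only requires that the winner is never tied, and $(\gamma)$ alone only requires that every item is reachable from the winner along pairwise defeats.

The result limits the form that any characterization can take. In~\cite{CGMW}, the two classical kinds of rational lifting are certified by small objects, namely a preorder and an acyclic selection. For $(\beta)$ and $(\gamma)$ together, neither liftability nor its failure has efficiently checkable certificates of polynomial size (Corollary~\ref{cor:nocert}). Unlike the conclusions drawn from \NP-hardness, this does not depend on any conjecture.

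We also examine the neighboring problems. If $(\beta)$ is dropped, if $(\rho)$ is added, or if ties are forbidden, then every liftable finite choice has a lifting with a description of polynomial length, and the problem lies in $\Sigma_2^p$ (Theorem~\ref{thm:short}). If $(\alpha)$ is added, then Richter's congruence test~\cite{Ric66} solves it in polynomial time.

Section~\ref{sec:prelim} collects the notions that we need. Section~\ref{sec:liftings} contains the results on liftings. Section~\ref{sec:sat} derives a lower bound for the set-theoretic language of~\cite{CGMW}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries on choice theory}\label{sec:prelim}

Except in Section~\ref{sec:sat}, the ground set $U$ is finite and nonempty. Its elements are \emph{items}, and $\powPlus$ is the family of its nonempty subsets, called \emph{menus}. A set \emph{meets} another if they intersect, and \emph{misses} it otherwise.

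\begin{definition}
A \emph{choice} with domain $\Omega\subseteq\powPlus$ is a map $c\colon\Omega\to\powPlus$ such that $c(A)\subseteq A$ for all $A\in\Omega$. It is \emph{total} if $\Omega=\powPlus$, and \emph{single-valued} if all sets $c(A)$ are singletons.
\end{definition}

The axioms are as follows, with $A$ and $B$ universally quantified:
\[
\begin{array}{ll}
(\alpha) & A\subseteq B\ \Longrightarrow\ A\cap c(B)\subseteq c(A),\\[2pt]
(\beta) & A\subseteq B\ \wedge\ c(A)\cap c(B)\neq\emptyset\ \Longrightarrow\ c(A)\subseteq c(B),\\[2pt]
(\gamma) & c(A)\cap c(B)\subseteq c(A\cup B),\\[2pt]
(\rho) & c(B)\subseteq A\subseteq B\ \Longrightarrow\ c(A)\subseteq c(B).
\end{array}
\]
For total choices, this form of $(\rho)$ is equivalent to the one used in~\cite{CGMW}, as shown there. The two expansion axioms can be merged into one.

\begin{lemma}\label{lem:merge}
A total choice $c$ satisfies $(\beta)$ and $(\gamma)$ if and only if, for all menus $A,B$,
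\begin{equation}\label{eq:merge}
c(A)\cap c(B)\neq\emptyset\quad\Longrightarrow\quad c(A)\cup c(B)\subseteq c(A\cup B).
\end{equation}
\end{lemma}

\begin{proof}
By $(\gamma)$, an item of $c(A)\cap c(B)$ lies in $c(A\cup B)$, and then two applications of $(\beta)$ give~\eqref{eq:merge}. Conversely, \eqref{eq:merge} implies $(\gamma)$, and for $A\subseteq B$ it gives $(\beta)$.
\end{proof}

\begin{definition}
Given a total choice $c$ and a menu $Z$, let $\sim_Z$ be the least equivalence relation on $Z$ such that $x\sim_Z y$ whenever $x,y\in c(A)$ for some menu $A\subseteq Z$.
\end{definition}

Clearly, $x\sim_Z y$ and $Z\subseteq Z'$ imply $x\sim_{Z'}y$. The next lemma says that equivalent items may be identified when $(\gamma)$ is applied.

\begin{lemma}\label{lem:glue}
Let $c$ be a total choice satisfying $(\beta)$ and $(\gamma)$, and let $Z$ be a menu. Then $c(Z)$ is a $\sim_Z$-class. Moreover, if $Z=X\cup Y$, $x\in c(X)$, $y\in c(Y)$, and $x\sim_Z y$, then $x,y\in c(Z)$.
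\end{lemma}

\begin{proof}
By $(\beta)$, each set $c(A)$ with $A\subseteq Z$ is either included in $c(Z)$ or disjoint from it. This proves the first assertion. For the second, there are submenus $X=A_0,A_1,\dots,A_k=Y$ of $Z$ such that $c(A_{j-1})$ meets $c(A_j)$ for $1\le j\le k$. Induction on $j$ and~\eqref{eq:merge} yield $c(A_0)\cup\dots\cup c(A_j)\subseteq c(A_0\cup\dots\cup A_j)$. Take $j=k$.
\end{proof}

\section{Liftings}\label{sec:liftings}

\begin{definition}
Let $\mathcal F$ be a set of axioms. An \emph{$\mathcal F$-lifting} of a choice $c$ is a total choice on the same ground set that extends $c$ and satisfies $\mathcal F$. The \emph{$\mathcal F$-lifting problem} asks whether one exists. Its input lists $U$ and all pairs $(A,c(A))$ with $A\in\Omega$.
\end{definition}

Hardness always refers to polynomial-time many-one reductions. Our lower bound uses only data of the following kind.

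\begin{definition}
Let $|U|\ge3$. A \emph{contest} with \emph{winner} $\omega$ is a choice $c$ whose domain consists of $U$ and of all menus with at most two items, and such that $c(U)=\{\omega\}$. For distinct items $x,y$, we say that $x$ \emph{defeats} $y$ if $c(\{x,y\})=\{x\}$, and that $x$ \emph{ties} with $y$ if $c(\{x,y\})=\{x,y\}$.
\end{definition}

\subsection{Separate lifting of axioms $(\beta)$ and $(\gamma)$}

\begin{theorem}\label{thm:separate}
Let $c$ be a contest with winner $\omega$.
\begin{enumerate}[label=(\alph*)]
\item $c$ has a $(\beta)$-lifting if and only if no item ties with $\omega$.
\item $c$ has a $(\gamma)$-lifting if and only if every item can be reached from $\omega$ by a path in which each item defeats the next.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By~\cite[Theorem~2]{CGMW}, a partial choice has a $(\beta)$-lifting exactly when it satisfies $(\beta)$ on its domain. In a contest, the only instances of $(\beta)$ that can fail have $|A|=2$ and $B=U$.

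(b) \emph{(Necessity).} Let $\cPlus$ be a $(\gamma)$-lifting, and let $x\neq\omega$. The item $x$ is selected from the union of all menus from which it is selected, so this union omits some item $\pi(x)$. Then $\pi(x)$ defeats $x$. A cycle of $\pi$ would form a menu from which nothing is selected. Hence iterating $\pi$ always leads to $\omega$.

\emph{(Sufficiency).} For $x\neq\omega$, let $\pi(x)$ be the predecessor of $x$ on a shortest path from $\omega$. Put $\cPlus(X)=c(X)$ if $|X|\le2$, and $\cPlus(X)=\{x\in X: x=\omega\text{ or }\pi(x)\notin X\}$ otherwise. The latter set contains any item of $X$ closest to $\omega$, and $\cPlus(U)=\{\omega\}$. No item $x\ne\omega$ is ever selected in the presence of $\pi(x)$, which gives $(\gamma)$ when $|A\cup B|\ge3$. If $|A\cup B|\le2$ and $A$ meets $B$, then $A\cup B$ is $A$ or $B$, and there is nothing to prove.
\end{proof}

\begin{example}
Let $U=\{\omega,x,y,z\}$. Suppose that $x$ ties with $y$, that $x$ defeats $\omega$, $y$ defeats $z$, and $z$ defeats $x$, and that the winner $\omega$ defeats $y$ and $z$. By Theorem~\ref{thm:separate}, this contest has a $(\beta)$-lifting and a $(\gamma)$-lifting. It has no $(\beta,\gamma)$-lifting, since Lemma~\ref{lem:glue} applied to $U=\{x,\omega\}\cup\{y,z\}$ would put $x$ in $c(U)$.
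\end{example}

\subsection{Joint lifting of axioms $(\beta)$ and $(\gamma)$}

The idea of the reduction is as follows. If Lemma~\ref{lem:glue} forces two items to be selected from one menu, then they become equivalent in that menu, and this may trigger the lemma in a larger menu. Pairwise choices can thus simulate a circuit, which is run in exponentially many unobserved menus at once. Its inputs are the selections from an exponential family of menus $R_\xi$, and its run on $R_\xi\cup R_{\xi'}$ compares two of these selections. If a comparison fails, an item other than the winner is selected from $U$. The main difficulty is the converse: when no comparison fails, we must choose consistently from \emph{all} menus, including those that contain arbitrary fragments of the circuit.

\subsubsection{A labelling problem}

\begin{definition}
An instance of \textsc{Pair Labelling} consists of $n\ge1$ Boolean variables, a finite set $S$ of at least two \emph{labels}, and a list of \emph{constraints}
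\[
\kappa=(s,s';K_1,\dots,K_m),
\]
where $s,s'\in S$, $m\ge1$, and each $K_j$ is a nonempty set of literals. An \emph{assignment} is a set containing exactly one of the two literals of each variable. A \emph{labelling} is a map $\sigma$ from assignments to labels. It is a \emph{solution} if, for every constraint as above and all assignments $\xi,\xi'$ (possibly equal),
\[
\sigma(\xi)=s\ \wedge\ \sigma(\xi')=s'\quad\Longrightarrow\quad K_j\subseteq\xi\cup\xi'\ \text{ for some } j.
\]
The problem asks whether a solution exists.
\end{definition}

We rely on the theorem of Papadimitriou and Yannakakis~\cite{PY86} that \textsc{Succinct 3-Colorability} is \NEXP-complete. This is the problem of deciding, given a Boolean circuit $C$ with $2k$ inputs, whether some map $\chi\colon\{0,1\}^k\to\{1,2,3\}$ satisfies $\chi(u)\neq\chi(v)$ whenever $C(u,v)=1$. The next proof uses the familiar device of two answers that may each depend on only part of a question (cf.~\cite{PR79}).

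\begin{lemma}\label{lem:labelling}
\textsc{Pair Labelling} is \NEXP-hard.
\end{lemma}

\begin{proof}
Given $C$, take variables $u=(u_1,\dots,u_k)$ and $v=(v_1,\dots,v_k)$, and a tuple $y$ with one variable for each gate of $C$. The usual Tseitin encoding gives a CNF formula $\psi(u,v,y)$ stating that $y$ lists the values of the gates on input $(u,v)$ and that the output is $1$. Let $S=\{1,2,3\}^2$. A constraint with $s=s'$ just says that every assignment labelled $s$ includes some $K_j$. We impose the following constraints, where $j$ ranges over $1,\dots,k$:
\begin{enumerate}[label=(\roman*)]
\item for all $s,s'$ with different first components, the one listing the sets $\{u_j,\neg u_j\}$;
\item for all $s,s'$ with different second components, the one listing the sets $\{v_j,\neg v_j\}$;
\item for each $s=s'$ with unequal components, the one listing the sets $\{u_j,\neg v_j\}$ and $\{\neg u_j,v_j\}$;
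\item for each $s=s'$ with equal components, the one listing, for every clause of $\psi$, the set of the negations of its literals.
\end{enumerate}
Constraints (i) and (ii) say that $\sigma(u,v,y)=(\chi_1(u),\chi_2(v))$ for some maps $\chi_1,\chi_2$. Then (iii) says that $\chi_1=\chi_2$, and (iv) says that $\chi_1(u)\neq\chi_2(v)$ whenever $C(u,v)=1$.
\end{proof}

\subsubsection{The contest associated to an instance}

Fix an instance of \textsc{Pair Labelling}. Put $N=n+|S|\ge3$, and rename the labels so that $S=\{n+1,\dots,N\}$. For $i\le n$, let $G_i$ consist of the two literals of the $i$-th variable. For $i\in S$, let $G_i=\{i\}$. Put
\[
B_0=G_1\cup\dots\cup G_N,\qquad R_\xi=\xi\cup S\quad\text{for each assignment }\xi .
\]
Every item $z$ will carry a symbol $w(z)$, called its \emph{wire}. The items of $G_i$ have wire $g_i$, and $g_1,\dots,g_N$ are the \emph{ground wires}. Indices are cyclic: $G_{N+1}=G_1$ and $g_{N+1}=g_1$. Otherwise, wires with different names are different.

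A \emph{gate} is a tuple $(p,q,e;I,J)$, where $p,q,e$ are distinct wires and $I,J$ are sets of items. We list gates numbered $1,\dots,T$. Gate $t$ contributes a \emph{block} $B_t=\{a_t,b_t,r_t,r'_t\}$ of four new items, with wires $p,q,e,e$, respectively. The gates are the following, in this order.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} For $i=1,\dots,N$, gate $i$ is the \emph{probe} $\big(g_i,\,g_{i+1},\,d_i;\ G_{i+1},\ \{a_j,b_j:1\le j<i\}\big)$.
\item\label{G2} For $i=1,\dots,n$, gate $N+i$ is $(d_i,g_1,\bot;\emptyset,\emptyset)$.
\item\label{G3} For each constraint $\kappa=(s,s';K_1,\dots,K_m)$ in turn, we list:
\begin{enumerate}[label=(\alph*)]
\item the gate $(d_s,d_{s'},f^\kappa_0;\emptyset,\emptyset)$, with second wire $g_1$ instead of $d_{s'}$ if $s=s'$;
\item for $j=1,\dots,m$ in turn and for each $\ell\in K_j$, the gate $(f^\kappa_{j-1},g_1,f^\kappa_{j,\ell};\emptyset,\{\ell\})$ followed by the gate $(f^\kappa_{j,\ell},g_1,f^\kappa_j;\emptyset,\emptyset)$;
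\item the gate $(f^\kappa_m,g_1,\bot;\emptyset,\emptyset)$.
\end{enumerate}
\item\label{G4} Gate $T$ is $(\bot,g_1,\star;\{b_T\},\emptyset)$. As an exception, its block has no item $r'_T$, and references to $r'_T$ below are to be ignored.
\end{enumerate}
Let $U=B_0\cup\dots\cup B_T$ and $\omega=r_T$. Informally, a gate passes a signal from $p$ and $q$ to $e$, unless an item of $J$ is present. Probe $i$ emits a signal when an item of $G_i$ is selected from some $R_\xi$, and $\bot$ signals an error. When the gate is understood, we write $a,b,r,r'$ for its items.

The \emph{level} of a menu $X$ is the largest $t$ such that $X$ meets $B_t$, and the level of an item $z$ is that of $\{z\}$. A menu is \emph{mixed} if its level exceeds $N$, or if it contains some $a_j$ or $b_j$ with $j$ smaller than its level. Supersets of mixed menus are mixed. A menu of level $t\in\{1,\dots,N\}$ is mixed exactly when it meets the set $J$ of probe $t$. By inspection, every gate $t$ has these properties:
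\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} all items of $I$ have wire $q$;
\item\label{S2} if $J\neq\emptyset$, then $q$ is a ground wire, the items of $J$ have ground wires and levels below $t$, and no item of level below $t$ has wire $e$.
\end{enumerate}

We now associate a total choice $c_\sigma$ to every labelling $\sigma$. For a menu $X$, put
\[
\As(X)=\{\xi:R_\xi\subseteq X\},\qquad \sigma[X]=\{\sigma(\xi):\xi\in\As(X)\}.
\]
Call $X$ \emph{complete} if it meets every $G_i$, that is, if $\As(X)\ne\emptyset$. For $\kappa=(s,s';K_1,\dots,K_m)$, a \emph{$\kappa$-set of $X$} is a union $\xi\cup\xi'$ with $\xi,\xi'\in\As(X)$, $\sigma(\xi)=s$, and $\sigma(\xi')=s'$.

\begin{definition}[Active wires]
The wires \emph{active} in a menu $X$ are exactly the following:
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $g_s$, for each $s\in\sigma[X]$;
\item\label{A2} $d_s$ and $g_{s+1}$, for each $s\in\sigma[X]$ such that $a_s\in X$ or $X$ is mixed;
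\item\label{A3} all ground wires, if $X$ is mixed;
\item\label{A4} $f^\kappa_j$, if the level of $X$ exceeds $N$ and some $\kappa$-set of $X$ includes none of $K_1,\dots,K_j$;
\item\label{A5} $f^\kappa_{j,\ell}$, if the level of $X$ exceeds $N$ and some $\kappa$-set of $X$ omits $\ell$ and includes none of $K_1,\dots,K_{j-1}$.
\end{enumerate}
For wires $h,h'$, write $h\approx_X h'$ if $h=h'$ or both are active in $X$.
\end{definition}

A wire active in $X$ is active in every larger menu, so the equivalence relation $\approx_X$ grows with $X$. The wires $d_1,\dots,d_n,\bot,\star$ are never active.

\begin{definition}[Leading wire]
Let $X$ have level $0$. If $X$ is complete, put $\lambda(X)=g_s$, where $s=\min\sigma[X]$. Otherwise put $\lambda(X)=g_i$, where $i\in\{1,\dots,N\}$ is least such that $X$ meets $G_i$ and misses $G_{i+1}$. (Such an $i$ exists because indices are cyclic.)

Let $X$ have level $t\ge1$, and let gate $t$ be $(p,q,e;I,J)$. Consider the mutually exclusive conditions
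\begin{itemize}[leftmargin=3em]
\item[(P)] $a\in X$, and $X$ misses $\{r'\}\cup I$;
\item[(E)] $X$ meets $\{r,r'\}$ and misses $J$; if $b\in X$ then $r\in X$; and (P) fails for $X$.
\end{itemize}
Put $\lambda(X)=p$ if (P) holds, $\lambda(X)=e$ if (E) holds, and $\lambda(X)=q$ otherwise.
\end{definition}

Note that if $X$ has level $t$, then $\lambda(X)$ is the wire of some item of $B_t$. Finally, define
\[
c_\sigma(X)=\{z\in X: w(z)\approx_X\lambda(X)\}.
\]

\begin{lemma}\label{lem:contest}
For every labelling $\sigma$, the map $c_\sigma$ is a total choice. Its restriction $c$ to $U$ and to the menus with at most two items is a contest with winner $\omega$. This contest does not depend on $\sigma$, and it can be computed from the instance in polynomial time.
\end{lemma}

\begin{proof}
We show that $c_\sigma(X)\neq\emptyset$. If $X$ has level $0$, or satisfies (P) or (E), then it contains an item with wire $\lambda(X)$. So let $\lambda(X)=q$. If $b\in X$, then $b$ is selected. If $X$ meets $J$, then $X$ is mixed, and the items of $X\cap J$ are selected by~\ref{S2} and~\ref{A3}. In the remaining case, (E) can fail only because $X$ misses $\{r,r'\}$. Then $a\in X$ and, since (P) fails, $X$ meets $I$. The items of $X\cap I$ are selected by~\ref{S1}.

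The menu $U$ satisfies (E) for gate $T$. The wire $\star$ is never active and belongs only to $\omega$, so $c_\sigma(U)=\{\omega\}$. If $|X|\le2$, then $\As(X)=\emptyset$, because $N\ge3$. Thus $\lambda(X)$ and the wires active in $X$ are computed without reference to $\sigma$. Since $|U|$ is polynomial in the size of the instance, the lemma follows.
\end{proof}

\subsubsection{Closure properties}

\begin{lemma}\label{lem:active}
Let $\sigma$ be a solution, let $Z$ have level $t\ge1$, and let gate $t$ be $(p,q,e;I,J)$. The following hold for activity in $Z$:
\begin{enumerate}[label=(\alph*)]
\item if $e$ is active, then so is $q$;
\item if $p$ and $q$ are active, $a\in Z$, and $Z$ misses $J$, then $e$ is active;
\item if $t\le N$, $p$ is active, and $a\in Z$, then $q$ is active.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $t\le N$. The wire $e=d_t$ can be active only by~\ref{A2}, which also makes $q=g_{t+1}$ active. This gives (a). If $Z$ is mixed, then it meets $J$, so (b) is vacuous, and (c) follows from~\ref{A3}. If $Z$ is not mixed, then it contains no $a_j$ with $j\neq t$. Hence $p=g_t$ can be active only by~\ref{A1}. In that case $t\in\sigma[Z]$, and if $a_t\in Z$, then~\ref{A2} makes both $q$ and $e$ active.

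Now let $t>N$. Then $Z$ is mixed, so (a) holds whenever $q=g_1$. For a gate of type \ref{G3}(a), the wire $f_0^\kappa$ is active if and only if $s,s'\in\sigma[Z]$, that is, if and only if $d_s$ and $d_{s'}$ are active. This completes (a), and proves (b) for these gates. Consider the two gates in \ref{G3}(b). If $\ell\notin Z$, then a $\kappa$-set witnessing the activity of $f^\kappa_{j-1}$ omits $\ell$, so it witnesses that of $f^\kappa_{j,\ell}$. A $\kappa$-set witnessing the activity of $f^\kappa_{j,\ell}$ does not include $K_j$, so it witnesses that of $f^\kappa_j$. In all other gates, $p$ is one of $d_1,\dots,d_n,\bot$, or a wire $f^\kappa_m$. These wires are never active; for $f^\kappa_m$, this is because $\sigma$ is a solution.
\end{proof}

\begin{lemma}\label{lem:fibres}
Let $X$ and $Y$ have the same level $t\ge1$, and let $Z=X\cup Y$.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda(Z)=p$, then $\lambda(X)=p$ or $\lambda(Y)=p$.
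\item If $\lambda(X)=\lambda(Y)$, then $\lambda(Z)=\lambda(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $Z$ satisfies (P), so does whichever of $X,Y$ contains $a$.

(b) Condition (P) is preserved by unions. So is each clause of (E), the last one by (a). It remains to treat $\lambda(X)=\lambda(Y)=q$. By (a), $\lambda(Z)\neq p$. Suppose that $Z$ satisfies (E). Then $X$ and $Y$ miss $J$. As they fail both (P) and (E), neither contains $r$. Hence $r\notin Z$, and so $b\notin Z$. But then whichever of $X,Y$ meets $\{r,r'\}$ satisfies (E), a contradiction.
\end{proof}

\begin{lemma}\label{lem:union}
Let $\sigma$ be a solution, let $X,Y$ be menus, and let $Z=X\cup Y$. If $\lambda(X)\approx_Z\lambda(Y)$, then $\lambda(Z)\approx_Z\lambda(X)$.
\end{lemma}

\begin{proof}
Throughout the proof, ``active'' means active in $Z$. By symmetry, assume that $X$ has the same level $t$ as $Z$.

\smallskip
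\emph{Case 1: $t=0$.} Suppose that $Z$ is not complete. Then no wire is active, so $\lambda(X)=\lambda(Y)=g_i$ for some $i$. The menu $Z$ meets $G_i$ and misses $G_{i+1}$. If $Z$ meets $G_j$ with $j<i$, then so does one of $X,Y$, and that menu also meets $G_{j+1}$ by the minimality of $i$. Thus $\lambda(Z)=g_i$.

Suppose that $Z$ is complete, so that $\lambda(Z)$ is active. If $\lambda(X)$ were not active, then $\lambda(X)=\lambda(Y)=g_i$ for some $i$, and neither $X$ nor $Y$ would be complete, by~\ref{A1}. Both would then miss $G_{i+1}$, which is impossible.

\smallskip
\emph{Case 2: $t\ge1$ and $Y$ has level $t$.} We may assume that $\lambda(Z)\notin\{\lambda(X),\lambda(Y)\}$. By Lemma~\ref{lem:fibres}, $\lambda(Z)\neq p$ and $\lambda(X)\neq\lambda(Y)$. Hence $\lambda(X)$ and $\lambda(Y)$ are active, and the three leading wires are $p,q,e$ in some order. If $\lambda(Z)=q$, then $e$ is active, and so is $q$ by Lemma~\ref{lem:active}(a). If $\lambda(Z)=e$, then $p$ and $q$ are active, $a\in Z$, and $Z$ misses $J$, so $e$ is active by Lemma~\ref{lem:active}(b).

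\smallskip
\emph{Case 3: $Y$ has level below $t$.} Then $Z\cap B_t=X\cap B_t$. We may assume that $\lambda(Z)\neq\lambda(X)$.

Suppose that (P) fails for $X$. Then it fails for $Z$, and (E) for $Z$ would imply (E) for $X$. Thus $\lambda(X)=e$, $\lambda(Z)=q$, and $Z$ meets $J$. By~\ref{S2}, $\lambda(Y)\neq e$. Hence $e$ is active, and so is $q$ by Lemma~\ref{lem:active}(a).

Suppose that (P) holds for $X$. Then $\lambda(X)=p$, $a\in Z$, and $Y$ meets $I$. Since $b_T\notin Y$, gate $t$ is a probe, with $p=g_t$ and $I=G_{t+1}$. We claim that $p$ is active. Otherwise $\lambda(Y)=g_t$ and $Z$ is not mixed, so that $Y$ contains no item $a_j$ or $b_j$. If $Y$ had level $j\ge1$, it would therefore satisfy (E) for probe $j$, giving $\lambda(Y)=d_j$. So $Y$ has level $0$. As it meets $G_{t+1}$ and has leading wire $g_t$, it is complete. Then $g_t$ is active by~\ref{A1}, a contradiction. This proves the claim. Now $q$ is active by Lemma~\ref{lem:active}(c). If $\lambda(Z)=e$, then $Z$ misses $J$, and $e$ is active by Lemma~\ref{lem:active}(b). In either case, both $\lambda(Z)$ and $\lambda(X)$ are active.
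\end{proof}

\subsubsection{Correctness of the reduction}

\begin{theorem}\label{thm:reduction}
The contest $c$ of Lemma~\ref{lem:contest} has a $(\beta,\gamma)$-lifting if and only if the instance of \textsc{Pair Labelling} has a solution.
\end{theorem}

\begin{proof}
\emph{(Sufficiency).} Let $\sigma$ be a solution. By Lemma~\ref{lem:contest}, $c_\sigma$ is a total choice extending $c$. Let $z\in c_\sigma(X)\cap c_\sigma(Y)$ and $Z=X\cup Y$. Then $\lambda(X)\approx_Z w(z)\approx_Z\lambda(Y)$. By Lemma~\ref{lem:union}, the wire of every item of $c_\sigma(X)\cup c_\sigma(Y)$ is $\approx_Z$-equivalent to $\lambda(Z)$. Thus $c_\sigma$ satisfies~\eqref{eq:merge}, and Lemma~\ref{lem:merge} applies.

\medskip
\emph{(Necessity).} Let $\cPlus$ be any $(\beta,\gamma)$-lifting of $c$, and let the relations $\sim_Z$ refer to $\cPlus$. We use the following pairwise observations, which are read off the definition of $c_\sigma$. In \ref{O2}--\ref{O5}, the items $a,b,r,r'$ belong to gate $t$, and $z$ is any item of level below $t$.
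\begin{enumerate}[label=(O\arabic*)]
\item\label{O1} Distinct items with the same wire tie.
\item\label{O2} $b$ is selected from $\{b,z\}$ and, if $t<T$, from $\{b,r'\}$.
\item\label{O3} $a$ is selected from $\{a,r\}$ and, if $t<T$, from $\{a,b\}$.
\item\label{O4} If $t<T$, then $r'$ is selected from $\{r',a\}$, and $r$ is selected from $\{r,b\}$ and, when $z\notin J$, from $\{r,z\}$.
\item\label{O5} If $t\le N$ and $z\in G_{t+1}$, then $z$ is selected from $\{a,z\}$.
\item\label{O6} $b_{N+1}$ ties with every other item that has a ground wire.
\end{enumerate}

\noindent\textsc{Claim 1.} \emph{Let $1\le t<T$, let $M$ be a menu of level below $t$ that misses the set $J$ of gate $t$, and let $Z=M\cup B_t$. If $a\sim_Z b$, then $r\sim_Z b$.}

\smallskip
By~\ref{O2} and $(\gamma)$, $b\in\cPlus(M\cup\{b,r'\})$. By~\ref{O3}, $a\in\cPlus(\{a,r\})$. These two menus have union $Z$, so $b\in\cPlus(Z)$ by Lemma~\ref{lem:glue}. Similarly, \ref{O4} and $(\gamma)$ give $r\in\cPlus(M\cup\{r,b\})$ and $r'\in\cPlus(\{r',a\})$, while $r\sim_Z r'$ by~\ref{O1}. Hence $r\in\cPlus(Z)$ as well, and the claim follows.

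\medskip
\noindent\textsc{Claim 2.} \emph{If $\cPlus(R_\xi)$ meets $G_i$, then $r_i\sim_Z b_i$ for $Z=R_\xi\cup B_i$.}

\smallskip
Let $z\in\cPlus(R_\xi)\cap G_i$, $z'\in R_\xi\cap G_{i+1}$, and $Z'=R_\xi\cup\{a_i,b_i\}$. The item $a_i$ is selected from $\{a_i,b_i\}$ by~\ref{O3}, and it ties with $z$ by~\ref{O1}. So $a_i\in\cPlus(Z')$ by Lemma~\ref{lem:glue}. Further, $b_i$ is selected from $R_\xi\cup\{b_i\}$ by~\ref{O2} and $(\gamma)$, the item $z'$ is selected from $\{a_i,z'\}$ by~\ref{O5}, and $z'$ ties with $b_i$. So $b_i\in\cPlus(Z')$, again by Lemma~\ref{lem:glue}. Thus $a_i\sim_Z b_i$, and Claim~1 applies with $M=R_\xi$.

\medskip
Now fix assignments $\xi,\xi'$, and put $M_t=R_\xi\cup R_{\xi'}\cup B_1\cup\dots\cup B_t$. For $N<t<T$, say that a wire is \emph{reached at stage $t$} if some item of $M_t$ with that wire is $\sim_{M_t}$-equivalent to $b_{N+1}$. By~\ref{O1}, the same then holds for all items of $M_t$ with that wire. A wire that is reached stays so at later stages. We have the following facts.
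\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} The wire $g_1$ is reached at stage $N+1$. So is $d_i$ whenever $\cPlus(R_\xi)$ or $\cPlus(R_{\xi'})$ meets $G_i$, by Claim~2 and~\ref{O6}.
\item\label{R2} If the wires $p,q$ of gate $t$ are reached at stage $t$ and $\xi\cup\xi'$ misses $J$, then $e$ is reached at stage $t$. This is Claim~1 with $M=M_{t-1}$, since here $J$ is a set of literals.
\item\label{R3} The wire $\bot$ is never reached. Otherwise $a_T\sim_U b_T$ by~\ref{O1}. Now $a_T\in\cPlus(\{a_T,\omega\})$ by~\ref{O3}, and $b_T\in\cPlus(U\setminus\{a_T,\omega\})$ by~\ref{O2} and $(\gamma)$. Lemma~\ref{lem:glue} would give $a_T\in\cPlus(U)=\{\omega\}$.
\end{enumerate}
Take $\xi'=\xi$. If $\cPlus(R_\xi)$ met $G_i$ for some $i\le n$, then $\bot$ would be reached through gate $N+i$. Hence $\cPlus(R_\xi)\subseteq S$, and we obtain a labelling by picking $\sigma(\xi)\in\cPlus(R_\xi)$ for each $\xi$.

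Suppose that $\sigma$ violates a constraint $\kappa=(s,s';K_1,\dots,K_m)$ at $\xi,\xi'$. For each $j$, pick $\ell_j\in K_j\setminus(\xi\cup\xi')$. By~\ref{R1}, $d_s$ and $d_{s'}$ are reached. By~\ref{R2} and the order of the gates in~\ref{G3}, so are the wires
\[
f^\kappa_0,\ \ f^\kappa_{1,\ell_1},\ \ f^\kappa_1,\ \ \dots,\ \ f^\kappa_{m,\ell_m},\ \ f^\kappa_m,\ \ \bot,
\]
one after the other. This contradicts~\ref{R3}. Therefore $\sigma$ is a solution.
\end{proof}

\begin{theorem}\label{thm:main}
The $(\beta,\gamma)$-lifting problem for finite choices is \NEXP-complete. It remains so when restricted to contests.
\end{theorem}

\begin{proof}
One can guess a total choice and check both its agreement with the data and condition~\eqref{eq:merge} in time $2^{O(|U|)}$. Hardness follows from Lemmas~\ref{lem:labelling} and~\ref{lem:contest} and Theorem~\ref{thm:reduction}.
\end{proof}

\begin{corollary}\label{cor:nocert}
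The $(\beta,\gamma)$-lifting problem for contests belongs to neither \NP\ nor \coNP.
\end{corollary}

\begin{proof}
The nondeterministic time hierarchy theorem~\cite{SFM78} gives $\NP\subsetneq\NEXP$, which excludes membership in \NP. Membership in \coNP\ would give $\NP\subseteq\NEXP\subseteq\coNP$, hence $\NP=\coNP$, and again $\NP=\NEXP$.
\end{proof}

In particular, regard a finite contest as a structure with the constant $\omega$ and the binary relation $x\in c(\{x,y\})$. No existential and no universal second-order sentence defines the contests that have a $(\beta,\gamma)$-lifting, because such sentences define properties in \NP\ and \coNP, respectively.

\subsection{Liftings with short descriptions}

We turn to three neighboring problems, now for arbitrary finite data. The conclusion of the next lemma is the condition called $\gamma^+$ by Brandt and Dong~\cite{BD22}.

\begin{lemma}\label{lem:gammaplus}
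If a total choice $c$ satisfies $(\beta)$, $(\gamma)$, and $(\rho)$, then $c(X\cup Y)$ includes $c(X)$ or $c(Y)$, for all menus $X,Y$.
\end{lemma}

\begin{proof}
Let $Z=X\cup Y$, and let $P$ and $Q$ be the $\sim_Z$-classes including $c(X)$ and $c(Y)$. Suppose that neither is $c(Z)$. Then $P\neq Q$ by Lemma~\ref{lem:glue}. Put $X'=X\cup P\cup Q$. The set $c(X')$ lies within a single $\sim_Z$-class. This class is not $Q$, by Lemma~\ref{lem:glue} applied to $Z=X'\cup Y$. If it were not $P$ either, then $c(X')\subseteq X$, and $(\rho)$ would give $c(X)\subseteq c(X')$, a contradiction. So $c(X')\subseteq P$. Since $P\cup Q\subseteq X'$, axiom $(\rho)$ yields $c(P\cup Q)\subseteq P$. By symmetry $c(P\cup Q)\subseteq Q$, which is impossible.
\end{proof}

Part (a) of the next theorem is an algorithmic form of the known description of $(\gamma)$ by menu-dependent preferences~\cite{Aiz85,Tys08,BD22}. Part (c) uses decision lists~\cite{Riv87}, in the spirit of half-space separation in abstract convexity~\cite{vdV93}.

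\begin{theorem}\label{thm:short}
Consider liftings of any one of the following kinds:
\begin{enumerate}[label=(\alph*)]
\item $(\gamma)$-liftings;
\item $(\beta,\gamma,\rho)$-liftings;
\item single-valued $(\beta,\gamma)$-liftings.
\end{enumerate}
If a finite choice has a lifting of that kind, then it has one, $c^*$, with a description of polynomial length from which each value $c^*(X)$ is computable in polynomial time. Consequently, each of the three existence problems belongs to $\Sigma_2^p$.
\end{theorem}

\begin{proof}
The last assertion follows from the first: guess a description, and check all requirements by quantifying universally over pairs of menus. So let $\cPlus$ be a lifting of the relevant kind of a choice $c$ with domain $\Omega$.

\smallskip
(a) For $x\in U$ and $Z\subseteq U$, let $D_x(Z)$ be the union of all menus $X\subseteq Z$ with $x\in\cPlus(X)$. By $(\gamma)$, $x$ is selected from $D_x(Z)$ whenever this set is nonempty. The description lists the sets $D_x(A)$ for $x\in U$ and $A\in\Omega$, and we put
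\[
c^*(X)=\{x\in X: X\subseteq D_x(A)\text{ for all }A\in\Omega\text{ with }X\subseteq A\}.
\]
This set includes $\cPlus(X)$, so it is nonempty. Axiom $(\gamma)$ is immediate. If $A\in\Omega$ and $x\in c^*(A)$, then $A=D_x(A)$, and so $x\in c(A)$. Hence $c^*$ extends $c$.

\smallskip
(b) Let $Z$ be a menu. By Lemma~\ref{lem:gammaplus}, the menus $X\subseteq Z$ with $\cPlus(X)\not\subseteq\cPlus(Z)$ form a family closed under unions. This family does not contain $Z$, so some item $\tau(Z)\in Z$ lies in none of its members. Thus $\tau(Z)\in X\subseteq Z$ implies $\cPlus(X)\subseteq\cPlus(Z)$. In particular, $\tau(Z)\in\cPlus(Z)$.

Order each $A\in\Omega$ as $z_1=\tau(A)$, $z_2=\tau(A\setminus\{z_1\})$, and so on. For a menu $X\subseteq A$, let $\first_A(X)$ be its first item. If this item is $z_k$, then $\cPlus(X)\cup\{z_k\}\subseteq\cPlus(A\setminus\{z_1,\dots,z_{k-1}\})$. So $\cPlus(X)$ lies in the $\sim_A$-class of $\first_A(X)$, where $\sim_A$ refers to $\cPlus$. The description lists these orders and the relations $\sim_A$, for $A\in\Omega$, and we put
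\[
c^*(X)=\{x\in X: x\sim_A\first_A(X)\text{ for all }A\in\Omega\text{ with }X\subseteq A\}.
\]
Then $\cPlus(X)\subseteq c^*(X)$. For $A\in\Omega$ equality holds, because $\cPlus(A)$ is a whole $\sim_A$-class.

Suppose that $c^*(X)$ meets $c^*(Y)$, and let $X\cup Y\subseteq A\in\Omega$. Then $\first_A(X)\sim_A\first_A(Y)$, and one of these two items is $\first_A(X\cup Y)$. It follows that $c^*$ satisfies~\eqref{eq:merge}, hence $(\beta)$ and $(\gamma)$. Finally, let $c^*(Y)\subseteq X\subseteq Y$. Axiom $(\rho)$ for $\cPlus$ gives $\cPlus(X)\subseteq\cPlus(Y)$. So $c^*(X)$ meets $c^*(Y)$, and $(\beta)$ gives $c^*(X)\subseteq c^*(Y)$. Thus $c^*$ satisfies $(\rho)$.

\smallskip
(c) We describe $\cPlus$ itself. For each pair of distinct items $x,y$, build a list as follows, starting with $Z=U$. If $D_x(Z)$ and $D_y(Z)$ are both empty, stop. Otherwise they differ, since $\cPlus$ is single-valued. Append an item $z$ of their symmetric difference, marked $x$ if $z\in D_x(Z)$ and marked $y$ otherwise. Delete $z$ from $Z$, and repeat.

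Let $\cPlus(X)=\{x\}$. The stopping rule ensures that $X$ contains a listed item. When the first such item $z$ was appended, we had $X\subseteq Z$, hence $z\in D_x(Z)$. So $z$ is marked $x$. The same holds with $y$ in place of $x$. Therefore the item selected from $X$ is the unique $x\in X$ such that, for all $y\in X\setminus\{x\}$, the first item of $X$ in the list of $\{x,y\}$ exists and is marked $x$. There are $\binom{|U|}{2}$ lists, each of length at most $|U|$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:main}, the conclusion of Theorem~\ref{thm:short} fails for $(\beta,\gamma)$-liftings, even of contests, unless $\NEXP=\Sigma_2^p$. Moreover, the proof of (c) shows that there are only $2^{O(k^3\log k)}$ single-valued total choices satisfying $(\gamma)$ on a set of $k$ items.
\end{remark}

\section{The satisfiability problem under the $(\beta,\gamma)$-semantics}\label{sec:sat}

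The language \BSTC\ of~\cite{CGMW} has individual variables and set variables. Its terms are built from set variables, $\varnothing$, and singletons $\{x\}$ by means of $\cup$, $\cap$, $\setminus$, and a choice symbol $\mathtt c$. Its formulae are propositional combinations of equalities and inclusions between terms. Under the \emph{$\mathcal F$-semantics}, $\mathtt c$ denotes a total choice satisfying $\mathcal F$ on a nonempty, possibly infinite, universe. Satisfiability under the $(\beta)$-semantics is \NP-complete~\cite{CGMW}.

\begin{theorem}\label{thm:sat}
Under the $(\beta,\gamma)$-semantics, satisfiability of \BSTC-formulae is \NEXP-hard, even for conjunctions of literals without set variables. The same holds for satisfiability in finite universes.
\end{theorem}

\begin{proof}
Given a contest $c$ on $U$ with domain $\Omega$, take an individual variable $x_u$ for each $u\in U$. For a menu $A$, let $\widehat A$ be the term $\bigcup_{u\in A}\{x_u\}$. Consider the formula
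\[
\bigwedge_{u\neq v}\{x_u\}\neq\{x_v\}\ \ \wedge\ \ \bigwedge_{A\in\Omega}\mathtt c\big(\widehat A\,\big)=\widehat{c(A)},
\]
which has polynomial size. A $(\beta,\gamma)$-lifting of $c$ gives a finite model. Conversely, in any model the values of the variables form a copy of $U$. The restriction of the interpreted choice to the nonempty subsets of this copy is a $(\beta,\gamma)$-lifting of $c$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined the complexity of lifting Sen's two expansion axioms together. On pairwise data with an overall winner, each axiom has an elementary test, whereas their conjunction is \NEXP-complete. The difficulty comes from ties in unobserved menus: $(\gamma)$ creates them, and $(\beta)$ carries them to larger menus, where they allow new applications of $(\gamma)$.

Two questions are not settled here. The first is the complexity of lifting $(\beta)$ together with $(\rho)$ in the absence of $(\gamma)$, where Lemma~\ref{lem:glue} is not available. The second is the exact complexity of the satisfiability problem in Theorem~\ref{thm:sat}, for which we have given only a lower bound.

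\begin{thebibliography}{99}

\bibitem{Aiz85} M.~A. Aizerman (1985): \emph{New problems in the general choice theory}. Social Choice and Welfare 2, pp.~235--282.

\bibitem{BD22} F.~Brandt \& C.~Dong (2022): \emph{On locally rationalizable social choice functions}. arXiv:2204.05062.

\bibitem{CGMW} D.~Cantone, A.~Giarlotta, P.~Maugeri \& S.~Watson: \emph{Extending rational choice behavior: The decision problem for Boolean set theory with a choice correspondence}. arXiv preprint, first posted August 2017.

\bibitem{CGW17} D.~Cantone, A.~Giarlotta \& S.~Watson (2017): \emph{The satisfiability problem for Boolean set theory with a choice correspondence}. In: Proceedings of GandALF 2017. arXiv:1709.02097.

\bibitem{Che54} H.~Chernoff (1954): \emph{Rational selection of decision functions}. Econometrica 22, pp.~422--443.

\bibitem{dCR21} G.~de Clippel \& K.~Rozen (2021): \emph{Bounded rationality and limited data sets}. Theoretical Economics 16, pp.~359--380.

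\bibitem{Dem11} T.~Demuynck (2011): \emph{The computational complexity of rationalizing boundedly rational choice behavior}. Journal of Mathematical Economics 47, pp.~425--433.

\bibitem{PY86} C.~H. Papadimitriou \& M.~Yannakakis (1986): \emph{A note on succinct representations of graphs}. Information and Control 71, pp.~181--185.

\bibitem{PR79} G.~L. Peterson \& J.~H. Reif (1979): \emph{Multiple-person alternation}. In: Proceedings of FOCS 1979, pp.~348--363.

\bibitem{Ric66} M.~K. Richter (1966): \emph{Revealed preference theory}. Econometrica 34, pp.~635--645.

\bibitem{Riv87} R.~L. Rivest (1987): \emph{Learning decision lists}. Machine Learning 2, pp.~229--246.

\bibitem{Sam38} P.~A. Samuelson (1938): \emph{A note on the pure theory of consumer's behaviour}. Economica 5, pp.~61--71.

\bibitem{SFM78} J.~I. Seiferas, M.~J. Fischer \& A.~R. Meyer (1978): \emph{Separating nondeterministic time complexity classes}. Journal of the ACM 25, pp.~146--167.

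\bibitem{Sen71} A.~K. Sen (1971): \emph{Choice functions and revealed preference}. Review of Economic Studies 38, pp.~307--317.

\bibitem{SCS19} B.~Smeulders, Y.~Crama \& F.~C.~R. Spieksma (2019): \emph{Revealed preference theory: An algorithmic outlook}. European Journal of Operational Research 272, pp.~803--815.

\bibitem{Tys08} C.~J. Tyson (2008): \emph{Cognitive constraints, contraction consistency, and the satisficing criterion}. Journal of Economic Theory 138, pp.~51--70.

\bibitem{vdV93} M.~L.~J. van de Vel (1993): \emph{Theory of Convex Structures}. North-Holland.

\end{thebibliography}

\end{document}
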